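# Tight size bounds for linear formulations and dynamic programs of economic lot-sizing with piecewise linear production costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Economic lot-sizing; Dynamic programming; Extended formulation; Lower bound; Sunflower lemma

**Abstract.** Ou (2017) solved single-item lot-sizing with backlogging, concave inventory costs and piecewise linear production costs in $O(T^{m+2}\log T)$ time, for $T$ periods and $m$ stationary breakpoints. We prove that the exponent $m+2$ is optimal for exact linear programming formulations and for dynamic programs built from additions and minima, provided that their structure does not depend on the costs. For every fixed $m$, the worst-case size of both is $\Theta(T^{m+2})$. No complexity assumption is used. The lower bound already holds for linear backlog costs and concave holding costs with two linear pieces, so that $O(T)$ numbers describe an instance. If the holding costs are also linear, size $\Omega(T^{m+1})$ is still required. Both bounds use backlogging and period-dependent costs, and neither applies to algorithms that branch on cost comparisons.

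## 1. Introduction

We consider a single item with demands $d_1,\dots,d_T\ge0$. Write $D_j=d_1+\dots+d_j$, with $D_0=0$. The production quantities $X_j$ and the end-of-period stock levels $I_j$ are chosen to solve

$$\text{minimize}\quad \sum_{j=1}^T\big[P_j(X_j)+H_j(I_j)\big] \tag{1}$$

$$\text{subject to}\quad I_j=I_{j-1}+X_j-d_j,\quad X_j\ge0\quad(j=1,\dots,T),\qquad I_0=I_T=0. \tag{2}$$

All periods share the breakpoints $0=B_0<B_1<\dots<B_m<B_{m+1}=D_T$. The production cost satisfies $P_j(0)=0$ and $P_j(X)=s_{j,\ell}+p_{j,\ell}X$ on $(B_{\ell-1},B_\ell]$. The inventory cost $H_j$ vanishes at zero and is concave on each side of zero. This is problem ELS-PL of Ou (2017).

For fixed $m$, Ou gave an $O(T^{m+2}\log T)$ algorithm, and Papadopoulos (2024) removed the logarithm. Both algorithms tabulate, for each period, $O(T^{m+1})$ stock levels: one for every regeneration period and every vector of $m$ lot counts. We ask whether a different choice of states, or of variables in a linear program, can be smaller.

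An arbitrary concave function may carry a separate piece of information at each stock level. To obtain a bound that does not rest on this, we allow only very simple inventory costs:

$$H_j(I)=b_jI^-+\min\{h_jI^+,\ f_j+g_jI^+\},$$

where $I^+=\max\{I,0\}$ and $I^-=\max\{-I,0\}$. Thus backlog is charged linearly and stock is stored under the cheaper of two tariffs. The *cost vector* $c=(s,p,b,h,f,g)$ has $(2m+6)T$ entries.

Let $\mathcal C$ be the cone of cost vectors in which every $P_j$ is nondecreasing and $b,h,f,g\ge0$. It is described by $(2m+6)T$ linear inequalities. The equations $f=0$ and $g=h$ define the subcone $\mathcal C_{\rm lin}$ of linear holding and backlog costs.

A *plan* is a solution of (2) together with tariff choices $w\in\{0,1\}^T$. Its cost is

$$\langle c,z\rangle=\sum_{j=1}^T\big[P_j(X_j)+b_jI_j^-+(1-w_j)h_jI_j^++w_j(f_j+g_jI_j^+)\big].$$

The vector $z$, which we identify with the plan, lists the usual mixed-integer variables: an indicator and a quantity for each production piece, the backlog, the tariff choice, and the stock under each tariff. Let $\mathrm{OPT}(c)$ be the least cost of a plan.

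Fix the demands and the breakpoints. The following two objects may depend on them in any way, but not on $c$.

* A **formulation** consists of a polyhedron $R$ and an affine map $\pi$. Its value is $\min\{\langle c,\pi(\xi)\rangle:\xi\in R\}$. Its *size* is the number of inequalities describing $R$.
* A **recurrence** is a sequence of steps. Each step evaluates a linear function of $c$, adds two earlier values, or takes the minimum of two earlier values. Its value is that of the last step. Its *size* is the number of minimum steps.

Either object is *exact* on a cone if its value equals $\mathrm{OPT}(c)$ for every $c$ in that cone. Every extended formulation of the closed convex hull of the plans is exact on $\mathcal C$. Ou's algorithm, with its range minima read from a sparse table, is an exact recurrence of size $O(T^{m+2}\log T)$.

Our main result follows. Throughout, implied constants depend only on $m$.

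**Theorem 1.** *Fix $m\ge0$.*

*(a) For all demands and breakpoints, there are a formulation and a recurrence of size $O(T^{m+2})$ that are exact on $\mathcal C$.*

*(b) For every sufficiently large $T$, there are integer demands and breakpoints for which every formulation and every recurrence that is exact on $\mathcal C$ has size $\Omega(T^{m+2})$. For $m\ge1$, this remains true if the capacity constraints $X_j\le B_m$ are added to (2).*

Removing the second tariff saves at most one factor of $T$.

**Theorem 2.** *Fix $m\ge1$. For every sufficiently large $T$, there are integer demands and breakpoints for which every formulation and every recurrence that is exact on $\mathcal C_{\rm lin}$ has size $\Omega(T^{m+1})$.*

With $m=1$, Theorem 1 shows that constant-capacity lot-sizing with backlogging and two-piece concave holding costs needs formulations of cubic size. Theorem 2 excludes formulations of size $F(m)\,T^{O(1)}$, for any function $F$, even under linear holding and backlog costs.

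We illustrate the proof of Theorem 1 on the smallest instance of the construction, called Example E. It has $T=19$, $m=1$ and $B_1=8$. The demand is 4 in periods 9–12, 1 in periods 15–18, and 0 otherwise.

Section 2 discusses earlier work. Section 3 proves the upper bound, Section 4 proves the two lower bounds, and Section 5 comments on their scope.

## 2. Literature review

Exact methods for capacitated lot-sizing rest on the fact that a regeneration interval needs at most one production quantity that is not a breakpoint (Florian & Klein, 1971; Swoveland, 1975). Koca, Yaman, and Aktürk (2014) derived an $O(T^{2m+3})$ algorithm for piecewise concave production costs. Ou (2017) and Papadopoulos (2024) reached the exponent $m+2$ for piecewise linear costs, and Papadopoulos (2026) extended it to piecewise concave costs. Mehiri, Absi, and Suzanne (2026) study the grids of cumulative production levels behind such algorithms.

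Dynamic programs of this kind yield linear formulations (Eppen & Martin, 1987; Martin, Rardin, & Campbell, 1990). With backlogging and linear inventory costs, size $O(T^2)$ suffices in the uncapacitated case (Pochet & Wolsey, 1988), and size $O(T^3)$ suffices for a constant capacity (Van Vyve, 2006).

The closest published negative result that we know is due to Heeger and Hermelin (2024). Under the Exponential Time Hypothesis, they exclude time $n^{o(k/\log k)}$ for minimizing the weighted number of tardy jobs among $n$ jobs with $k$ distinct processing times. Regarding a tardy job as a production lot transfers this to ELS-PL. Their bound covers all algorithms, but it is conditional and does not determine the exponent for any fixed $m$.

Our proof uses the rectangle covering method of Yannakakis (1991). This method gives exponential bounds for several hard problems (Fiorini, Massar, Pokutta, Tiwary, & de Wolf, 2015), and hence superpolynomial bounds for knapsack polytopes (Pokutta & Van Vyve, 2013). Kwan, Sauermann, and Zhao (2022) used it to construct low-dimensional polytopes of nearly maximal extension complexity. Its simplest form, the fooling set bound, never exceeds $(\dim+1)^2$ (see Fiorini, Kaibel, Pashkovich, & Theis, 2013), which here is $O(T^2)$.

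We pass that limit by means of sunflowers. Their use in lower bounds goes back to Razborov (1985), and Lovett, Meka, Mertz, Pitassi, and Zhang (2022) combine them with table look-ups similar to ours. Our recurrences are a variant of the $(\min,+)$ circuits of Jerrum and Snir (1982) and Jukna (2015). The new ingredients are the matrix of Section 4.2 and its realization by lot-sizing plans without any spare breakpoint.

## 3. An $O(T^{m+2})$ formulation

The upper bound puts known ideas into a form that is independent of the costs. Define

$$\Gamma=\Big\{D_u\pm\sum_{\ell=1}^m n_\ell B_\ell:\ u,n_1,\dots,n_m\in\{0,\dots,T\}\Big\}\cap[0,D_T],$$

so that $|\Gamma|\le2(T+1)^{m+1}$. Let $Y_j=X_1+\dots+X_j$. The next lemma is a version of Swoveland's structural result.

**Lemma 1.** *For every $c\in\mathcal C$, some optimal plan has $Y_j\in\Gamma$ for all $j$. In particular, one finite set of plans contains an optimum for every $c\in\mathcal C$.*

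*Proof.* Take any plan and keep its tariff choices. Confine each $X_j$ to the closure of its current piece, or to $\{0\}$ if it is zero. Confine each $I_j$ to a closed side of zero that contains it. The bounds $X_j\le B_{m+1}$ are redundant and are omitted.

On the resulting polytope, the cost formula of the original plan is affine. It is at least the true cost, because each $P_j$ is nondecreasing. Hence some vertex costs no more than the original plan.

At this vertex, consider a maximal run of variables among $Y_0,\dots,Y_T$ whose consecutive differences lie in $\{B_0,\dots,B_m\}$. The run contains some $Y_u=D_u$, since otherwise it could be shifted slightly in both directions. All its members therefore lie in $\Gamma$. ∎

**Proof of Theorem 1(a).** Put $V_0(0)=0$. For $Y\in\Gamma$, let

$$U_{j,\ell}(Y)=\min\{V_{j-1}(Y')-p_{j,\ell}Y':\ Y'\in\Gamma\cap[Y-B_\ell,\,Y-B_{\ell-1})\},$$

$$V_j(Y)=H_j(Y-D_j)+\min\Big\{V_{j-1}(Y),\ \min_\ell\big[s_{j,\ell}+p_{j,\ell}Y+U_{j,\ell}(Y)\big]\Big\}.$$

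Unreachable states do not depend on $c$ and are omitted. By Lemma 1, $V_T(D_T)=\mathrm{OPT}(c)$.

For fixed $j$ and $\ell$, all windows in the first equation have length $B_\ell-B_{\ell-1}$. Cut the real line into half-open blocks of this length, as in Gil and Werman (1993). Every window consists of a suffix of one block and a possibly empty prefix of the next. Running minima in both directions within each block therefore give all the values $U_{j,\ell}(Y)$ in $O(|\Gamma|)$ steps. The recurrence has $O(T^{m+2})$ steps in total.

It can be written so that every addition adds a linear function of $c$ to an earlier value. It then computes a shortest path in an acyclic network with $O(T^{m+2})$ arcs, whose lengths are linear in $c$. The unit-flow polytope of this network is the required formulation. ∎

## 4. The lower bounds

We first turn a small formulation or recurrence into a small rectangle cover. We then exhibit a matrix that has no small cover, and build instances whose optimal plans are given by the zeros of this matrix. In this section $\mathcal K$ denotes either $\mathcal C$ or $\mathcal C_{\rm lin}$.

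### 4.1. Two preliminary lemmas

A *rectangle* is a Cartesian product of two sets. The following is Yannakakis's argument, arranged to cover both of our models.

**Lemma 2.** *Suppose that a formulation or recurrence of size $N$ is exact on $\mathcal K$. Then the set of pairs $(c,z)$, where $c\in\mathcal K$ and the plan $z$ is not optimal for $c$, is a union of at most $2N+(2m+6)T$ rectangles.*

*Proof.* We construct a polyhedron $E$ in $c$, a scalar $v$ and auxiliary variables. It has at most $2N+(2m+6)T$ inequalities and two properties:

1. Every point of $E$ satisfies $c\in\mathcal K$ and $v\le\mathrm{OPT}(c)$.
2. Every $c\in\mathcal K$ extends to a point $\hat c\in E$ with $v=\mathrm{OPT}(c)$.

For a formulation, impose $c\in\mathcal K$ and the constraints of the dual linear program, and let $v$ be the dual objective value. These conditions are jointly linear in $c$ and the dual variables. The dual contributes $N$ sign constraints and otherwise only equations. The two properties are weak and strong duality.

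For a recurrence, impose $c\in\mathcal K$ and introduce a variable for each step, the last being $v$. Write linear functions and additions as equations. Replace each step $\eta=\min\{\eta',\eta''\}$ by $\eta\le\eta'$ and $\eta\le\eta''$. By induction no variable exceeds its true value, and the true values are feasible.

Now fix a plan $z$. The function $\langle c,z\rangle-v$ is nonnegative on $E$ and vanishes at the extension of $c=0$. By duality, it agrees on $E$ with a combination $\sum_r\lambda_r(z)\,\mathrm{slack}_r$ of the slacks of the inequalities, where $\lambda_r(z)\ge0$. Consequently

$$\langle c,z\rangle-\mathrm{OPT}(c)=\sum_r\lambda_r(z)\,\mathrm{slack}_r(\hat c).$$

The rectangles are $\{c:\mathrm{slack}_r(\hat c)>0\}\times\{z:\lambda_r(z)>0\}$. ∎

Adding one constant to all $p_{j,\ell}$ changes the cost of every plan by the same amount. Call a cost vector a *criterion* if such an addition moves it into $\mathcal K$. Sums of criteria are criteria. Up to additive constants, the following functions of a plan are criteria:

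* **(C1)** any affine function of the production quantities, and hence of the stock levels;
* **(C2)** a nonnegative multiple of $I_j^+$, of $I_j^-$ or of $\mathbf 1[X_j>0]$;
* **(C3)** for any nonempty $A\subseteq\{B_0,\dots,B_m\}$, some function of $X_j$ whose set of minimizers is $A$;
* **(C4)** if $\mathcal K=\mathcal C$, the function $(1-w_j)hI_j^++w_jf$ with $h,f\ge0$.

For (C3), let $P_j$ tend to 1 at the left end of every piece. At a right end outside $A$, give it the value 1. At a right end in $A$, give it the value 0 if $0\in A$ and $-1$ otherwise. No jump is downward, so adding a large unit cost makes $P_j$ nondecreasing.

**Lemma 3.** *Given criteria $c^1,\dots,c^r$ and a finite list of plans, there is a $c\in\mathcal K$ with the following property. A listed plan $z$ is optimal for $c$ if and only if $(\langle c^1,z\rangle,\dots,\langle c^r,z\rangle)$ is lexicographically minimal among all plans.*

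*Proof.* We may assume that each $c^t$ lies in $\mathcal K$. Put $c=\sum_tK^{r-t}c^t$, and let $z^*$ be lexicographically minimal in the finite set of Lemma 1. Then $z^*$ is optimal for all large $K$. No plan at all is lexicographically smaller, since it would cost less than $z^*$ for large $K$. A listed plan either ties with $z^*$ in every criterion or costs more for all large $K$. Choose one $K$ that is large enough for the whole list. ∎

### 4.2. A matrix with no small rectangle cover

Fix integers $n\ge0$ and $q\ge2$. Let $Q=\{0,\dots,q-1\}$ and $W_\ell=2(2q)^\ell$. For a digit vector $a=(a_0,\dots,a_n)\in Q^{n+1}$, put

$$S_\ell(a)=a_0W_0+\dots+a_\ell W_\ell .$$

Distinct digit vectors give distinct even values of $S_n$.

The columns of the matrix $M$ are the pairs $(i,a)\in Q\times Q^{n+1}$. Its rows are the triples $(e,\theta,y)$, where $(e,\theta)\in Q\times Q^{n+1}$ and $y$ is a table of signs $y_{\ell,x}\in\{-1,1\}$, for $1\le\ell\le n$ and $x\in Q$. For a given row and column, write

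$$\Delta_\ell=S_\ell(a)-S_\ell(\theta)-1,\qquad J=\{\ell\ge1:a_\ell\ne\theta_\ell\}.$$

Let $\sigma=-1$ if $i=e$, and $\sigma=1$ otherwise. The entry is

$$M=\sum_{\ell\in J}\big(|\Delta_{\ell-1}|-y_{\ell,a_\ell}\Delta_{\ell-1}\big)+\big(|\Delta_n|+\sigma\Delta_n\big). \tag{3}$$

Every $\Delta_\ell$ is odd, and hence nonzero. In row $(e,\theta,y)$, the entry in column $(e,\theta)$ is 2, and the entry in column $(i,\theta)$ is 0 for each $i\ne e$.

Example E has $n=1$ and $q=2$, so $S_1(a)$ takes the values $0,2,8,10$. Consider the row with $e=0$, $\theta=(0,0)$ and $y_{1,1}=1$. Its entries are $2,0,2,0$ for $i=0$ and $0,2,16,18$ for $i=1$.

The next lemma splits an entry into terms that can be charged one digit at a time.

**Lemma 4.** *Fix a row, and allow $a_0$ to be any real number in $[0,q]$. Then $0\le S_\ell(a)\le W_{\ell+1}/2$ for all $\ell$, the expression (3) is nonnegative, and*

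$$M=|\Delta_0|+\sum_{\ell=1}^n\varphi_\ell+\Delta_n-2\cdot\mathbf 1[i=e]\,\Delta_n,\qquad \varphi_\ell=\alpha_{\ell,a_\ell}+\beta_{\ell,a_\ell}S_{\ell-1}(a), \tag{4}$$

*where the numbers $\alpha_{\ell,x}$ and $\beta_{\ell,x}$ are determined by the row.*

*Proof.* We have $S_0\le2q=W_1/2$. By induction, $S_\ell\le W_\ell/2+(q-1)W_\ell\le W_{\ell+1}/2$. Every bracket in (3) is nonnegative.

Define $\varphi_\ell=|\Delta_\ell|-y_{\ell,a_\ell}\Delta_{\ell-1}$ for $\ell\in J$, and $\varphi_\ell=0$ otherwise. Since $\Delta_\ell=\Delta_{\ell-1}$ for $\ell\notin J$, we have

$$\sum_{\ell\in J}\big(|\Delta_\ell|-|\Delta_{\ell-1}|\big)=|\Delta_n|-|\Delta_0|.$$

This gives the first equation in (4). Moreover, $|\Delta_{\ell-1}|\le W_\ell/2+1<W_\ell$. So if $a_\ell=x\neq\theta_\ell$, then $\Delta_\ell$ has the sign of $x-\theta_\ell$, and

$$\varphi_\ell=|x-\theta_\ell|W_\ell+\big(\operatorname{sgn}(x-\theta_\ell)-y_{\ell,x}\big)\Delta_{\ell-1}.$$

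For fixed $x$, this is affine in $S_{\ell-1}(a)$. ∎

We use the sunflower lemma of Erdős and Rado (1960): *any family of more than $k!\,t^k$ distinct $k$-element sets contains $t+1$ sets whose pairwise intersections are all equal.* Regard a vector of length $k$ as the set of its (position, value) pairs. The lemma then yields $t+1$ vectors that, in each position, are either all equal or pairwise different.

**Lemma 5.** *Let $k=n+2$ and $\gamma_k=(k!)^2\,2^{k(k+1)}$. If the set of positive entries of $M$ is a union of rectangles, then there are at least $q^k/\gamma_k$ of them.*

*Proof.* Let $\mathcal A\times\mathcal B$ be a rectangle of positive entries, and choose $y$ uniformly at random. For a column $(e,\theta)\in\mathcal B$, define

$$\mu(e,\theta)=\Pr_y\big[(e,\theta,y)\in\mathcal A\big].$$

Put $\rho=1-2^{-k}$. We claim that, for every integer $t\ge1$, at most $k!\,t^k$ columns of $\mathcal B$ have $\mu>\rho^t$.

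Suppose not. Then $t+1$ such columns form a sunflower. We single out one member $(e,\theta)$ as follows.

* If the first coordinates are pairwise different, take a member with the largest $S_n$. Every other member $(i,a)$ has $i\ne e$ and $\Delta_n<0$.
* If the first coordinates are equal, take the member with the smallest $S_n$. Every other member has $i=e$ and $\Delta_n>0$, because the values of $S_n$ are distinct even integers.

In both cases, for every $y$, the last bracket of (3) vanishes in row $(e,\theta,y)$ at each of the other $t$ members. The entry at such a member $(i,a)$ is therefore zero exactly when

$$y_{\ell,a_\ell}=\operatorname{sgn}\Delta_{\ell-1}\quad\text{for all }\ell\in J.$$

This event has probability $2^{-|J|}\ge2^{-k}$. The set $J$ is the same for all $t$ members, and their digits in each position of $J$ are pairwise different. The $t$ events thus involve disjoint parts of $y$ and are independent.

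None of these events can occur when $(e,\theta,y)\in\mathcal A$, because the rectangle contains no zero. Hence $\mu(e,\theta)\le\rho^t$. This contradiction proves the claim.

Group the columns with $\mu>0$ according to the $t$ for which $\rho^t<\mu\le\rho^{t-1}$. Using $t^k\le k!\binom{t+k-1}{k}$, we obtain

$$\sum_{(e,\theta)\in\mathcal B}\mu(e,\theta)\le k!\sum_{t\ge1}t^k\rho^{t-1}\le\frac{(k!)^2}{(1-\rho)^{k+1}}=\gamma_k. \tag{5}$$

For each of the $q^k$ pairs $(e,\theta)$ and each $y$, the entry in row $(e,\theta,y)$ and column $(e,\theta)$ is positive, so it lies in some rectangle. The left-hand sides of (5), summed over all rectangles, therefore total at least $q^k$. ∎

Say that given demands and breakpoints *realize $M$ on $\mathcal K$* if there are plans $z(i,a)$ with the following property: for every row there is a $c\in\mathcal K$ for which $z(i,a)$ is optimal exactly when the entry in column $(i,a)$ is zero. By Lemmas 2 and 5, the size $N$ of a formulation or recurrence that is exact on $\mathcal K$ then satisfies

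$$2N+(2m+6)T\ \ge\ q^{n+2}/\gamma_{n+2}. \tag{6}$$

It remains to realize $M$ with $T=O(q)$.

### 4.3. Two-piece holding costs

**Proof of Theorem 1(b).** Let $n=m$ and $B_\ell=W_\ell$ for $\ell=1,\dots,m$. The horizon consists of an opening block, stages $m,m-1,\dots,1$ in this order, and a closing block.

| Block | Periods, in order | Demand per period | Intended production |
|---|---|---|---|
| Opening | $q$ loading periods | 0 | any |
| | $q$ selector periods, indexed by $Q$ | 0 | 0 |
| Stage $\ell$ | $2q$ waiting periods | 0 | 0 |
| | $2q$ draining periods | $W_\ell/2$ | 0 |
| | $q$ refill periods | 0 | $B_\ell$ in the first; 0 or $B_\ell$ in the others |
| Closing | $2q$ periods | 1 | 0 |
| | one final period | 0 | any |

There are $(5m+4)q+1$ periods. For general $T$, take the largest $q$ that fits, and prepend periods with zero demand and zero intended production.

*Regular plans.* Call a plan *regular* if it follows the last column of the table and enters the closing block without backlog. Such plans exist. By (C2) and (C3), they are exactly the minimizers of a criterion $c^1$.

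A regular plan enters the closing block with stock $2q-X_T$. Write this stock as $2a_0$, with $a_0\in[0,q]$ real. Write the number of lots produced in stage $\ell$ as $q-a_\ell$, so that $a_\ell\in Q$. Stage $\ell$ lowers the stock by $a_\ell W_\ell$. Working backward, the plan enters stage $\ell$ with stock $S_\ell=S_\ell(a)$, and it holds $S_m$ throughout the selector periods.

Put $\tau_{\ell,\kappa}=\kappa W_\ell/2$ for $\kappa=1,\dots,2q$. In stage $\ell$, the stock is $S_\ell$ in each waiting period and $S_\ell-\tau_{\ell,\kappa}$ in the $\kappa$th draining period.

*The plans $z(i,a)$.* For a column $(i,a)$, spread the production $S_m(a)$ evenly over the loading periods. Produce $B_\ell$ in the first $q-a_\ell$ refill periods of stage $\ell$, and produce $2q-2a_0$ in the final period. Set $w_j=1$ in selector period $i$, and also in the $\kappa$th waiting period of stage $\ell$ whenever $S_\ell>\tau_{\ell,\kappa}$. Set $w_j=0$ elsewhere. This plan is regular and does not depend on any row.

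*The costs of a row.* Fix $(e,\theta,y)$. We build a criterion $c^2$ from the terms of (4). Affine functions of the $S_\ell$ can be added or cancelled by (C1), so only three kinds of terms need attention.

1. We have $|\Delta_0|=\Delta_0+2(2\theta_0+1-S_0)^+$. Charge 2 per unit of backlog in the $(2\theta_0+1)$th period of the closing block.

2. By Lemma 4, $\varphi_\ell$ is an affine function of $S_\ell$ on each of the disjoint intervals $[xW_\ell,(x+\frac12)W_\ell]$, $x\in Q$. Extend it continuously to $[0,qW_\ell]$, linearly on each remaining interval. It then equals an affine function plus
$$\sum_{\kappa=1}^{2q}\lambda_\kappa(\tau_{\ell,\kappa}-S_\ell)^+$$
for some real numbers $\lambda_\kappa$. If $\lambda_\kappa>0$, charge $\lambda_\kappa$ per unit of backlog in the $\kappa$th draining period. If $\lambda_\kappa<0$, apply (C4) in the $\kappa$th waiting period, with $h=|\lambda_\kappa|$ and $f=|\lambda_\kappa|\tau_{\ell,\kappa}$. The charge there is at least
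$$|\lambda_\kappa|\min\{S_\ell,\tau_{\ell,\kappa}\}=f+\lambda_\kappa(\tau_{\ell,\kappa}-S_\ell)^+,$$
with equality for every plan $z(i,a)$.

3. In selector period $e$, apply (C4) with $h=2$ and $f=2S_m(\theta)+2$. If $w$ is the tariff choice in that period, the charge is $2S_m-2w\Delta_m$.

Given any regular plan, take $i=e$ if $w=1$, and any $i\ne e$ otherwise. By (4), its $c^2$-cost is at least $C+M$, where $C$ depends only on the row. By Lemma 4, this is at least $C$.

The plan $z(i,a)$ costs exactly $C$ plus the entry in column $(i,a)$, and every row contains a zero. Hence $z(i,a)$ is lexicographically minimal for $(c^1,c^2)$ exactly when its entry is zero. By Lemma 3, the instance realizes $M$ on $\mathcal C$. Inequality (6) gives $N=\Omega(T^{m+2})$.

Finally, let $m\ge1$. Since $S_m\le qB_m$ and $2q<B_1$, every plan $z(i,a)$ satisfies $X_j\le B_m$. For each row, one of these plans is optimal without the capacity. Imposing it therefore does not change which of them are optimal. The proof of Lemma 2 applies unchanged to the capacitated problem, so (6) still holds. ∎

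In Example E, the row considered in Section 4.2 has $\varphi_1=0$ on $[0,4]$ and $\varphi_1=8$ on $[8,12]$. Thus

$$\varphi_1=2(4-S_1)^++\min\{2S_1,16\}-8.$$

Up to the constant, this is a backlog cost of 2 in period 9 together with the holding cost $\min\{2I,16\}$ in period 6.

### 4.4. Linear holding costs

With linear costs, (C4) is no longer available to supply concave kinks. We instead move the stock cyclically modulo a large lot size. Each value of the current digit is in turn the only one with a backlog and then the only one with stock on hand. This provides coefficients $\beta_{\ell,x}$ of both signs, at the price of one breakpoint.

**Proof of Theorem 2.** Let $n=m-1$ and $L=W_m$. For $m\ge2$, put $B_1=L$ and $B_{\ell+1}=L+W_\ell$ for $\ell=1,\dots,n$. For $m=1$ the breakpoint is not used, and we take $B_1=1$.

The opening block has $q$ periods, indexed by $Q$, with unrestricted production. The last of them has demand 1 and the others have none. Stages $n,\dots,1$ follow, and then the closing block of Section 4.3.

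Write $W=W_\ell$, and note that $qW\le L/2$. Stage $\ell$ begins with rounds $x=0,\dots,q-1$ of three periods each.

| Period of a round | Demand | Intended production |
|---|---|---|
| first | $W$ | 0 |
| second | $L-W$ | 0 or $L$ (the *optional lot*) |
| third | $W$ | $L$ |

The stage ends with $q$ refill periods. Each has demand $L$, except the last, which has demand $2L$. The intended production is $L+W$ in the first refill period, and $L$ or $L+W$ in the others. There are $(4m-1)q+1$ periods in total, and we pad as before.

The plan $z(i,a)$ produces $S_n(a)+1$ in opening period $i$ and nothing else in the opening block. In stage $\ell$ it takes the optional lot in round $a_\ell$ only, and produces $L+W$ in exactly the first $q-a_\ell$ refill periods. It produces $2q-2a_0$ in the final period and otherwise follows the intended production. Tariff choices are irrelevant on $\mathcal C_{\rm lin}$.

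*Forcing the structure.* We impose a sequence of criteria, each of which the plans $z(i,a)$ will minimize. The first, built from (C2) and (C3), requires the intended production. It also forbids backlog on entering a stage, at the end of a round, and on entering the closing block. As before, the closing block is then entered with stock $S_0=2a_0$, where $a_0\in[0,q]$.

Next we add one criterion for each $\ell=1,\dots,n$, in this order. Suppose that the earlier criteria force stage $\ell$ to end with stock $r=S_{\ell-1}\in[0,W/2]$. Let $q-a_\ell$ be the number of its lots of size $L+W$, so that $a_\ell\in Q$. For $x=-1,\dots,q-1$, let $u_x$ count its optional lots in rounds later than $x$. Working backward, the stock after round $x$ is

$$(a_\ell-x-1)W+r+L-Lu_x, \tag{7}$$

where $x=-1$ refers to the start of the stage.

The number $(a_\ell-x-1)W+r$ lies in $[0,L)$ if $a_\ell>x$, and in $(-L,0)$ otherwise. So (7) is nonnegative exactly when $u_x\le\mathbf 1[a_\ell>x]$. Summing these inequalities gives

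$$a_\ell+1-\sum_{x=-1}^{q-1}u_x\ \ge\ 0. \tag{8}$$

On plans that follow the intended production, the left-hand side is an affine function of the production quantities. We take it as the next criterion, using (C1). Equality in (8) holds exactly when the only optional lot is in round $a_\ell$. In that case the stage is entered with stock $a_\ell W+r=S_\ell$, which continues the induction.

The opening block must now produce $S_n+1>0$. We add the number of its producing periods as a further criterion, using (C2). Its minimizers produce the whole amount in one period $i$.

Call the lexicographic minimizers of all these criteria *regular*. By (7) and (8), every $z(i,a)$ is regular.

*The costs of a row.* Consider a regular plan. By (7), its stock levels in the first and second periods of round $x$ of stage $\ell$ are

$$I'=(a_\ell-x-1)W+r+L\cdot\mathbf 1[a_\ell<x],\qquad I''=(a_\ell-x)W+r-L\cdot\mathbf 1[a_\ell>x].$$

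Since $0\le r\le W/2$ and $qW\le L/2$, it follows that

$$(I')^-=\mathbf 1[a_\ell=x]\,(W-r),\qquad (I'')^+=\mathbf 1[a_\ell=x]\,r.$$

If $\beta_{\ell,x}\ge0$, charge $\beta_{\ell,x}(I'')^+$. Otherwise charge $|\beta_{\ell,x}|(I')^-$. In either case the charge differs from $\mathbf 1[a_\ell=x](\alpha_{\ell,x}+\beta_{\ell,x}r)$ by a constant multiple of $\mathbf 1[a_\ell=x]$. This indicator is the production in the second period of round $x$ divided by $L$, so (C1) supplies the difference. Summing over $x$ gives $\varphi_\ell$.

The terms $|\Delta_0|$ and $\Delta_n$ of (4) are charged as in Section 4.3. If $X$ is the production in opening period $e$, the remaining term is

$$-2\cdot\mathbf 1[i=e]\,\Delta_n=(2S_n(\theta)+4)\,\mathbf 1[X>0]-2X,$$

which is available by (C1) and (C2).

We have obtained a final criterion that equals $M$ plus a constant on all regular plans. The expression $M$ is nonnegative, and every row has a zero. By Lemma 3, the instance realizes $M$ on $\mathcal C_{\rm lin}$. Inequality (6), with $n+2=m+1\ge2$, gives $N=\Omega(T^{m+1})$. ∎

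## 5. Concluding remarks

For every fixed $m$, cost-independent formulations and recurrences for ELS-PL with linear backlog costs and two-piece concave holding costs have worst-case size $\Theta(T^{m+2})$. Within these two classes of methods, only the logarithmic factor in Ou's bound can be removed.

The theorems are not running-time bounds for arbitrary algorithms, and this distinction matters. The construction of Section 4.4 with no stages uses no breakpoint, so it gives size $\Omega(T^2)$ for $m=0$ with linear inventory costs. That case can nevertheless be solved in $O(T\log T)$ time by searching that adapts to the costs (Aggarwal & Park, 1993).

Two questions are not settled here. For linear inventory costs and $m\ge1$, our bounds $\Omega(T^{m+1})$ and $O(T^{m+2})$ differ by a factor of $T$. Also, both constructions obtain their convex kinks from backlog costs, so they do not determine the exponent when backlogging is forbidden.
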